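\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{step}{Step}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{The Value of Noise in Optimal Large Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a large contest with identical agents and log-concave noise, a designer who can run lotteries never loses from measuring performance more precisely. We ask whether this remains true when agents differ. There are finitely many types, with power costs of common exponent $p>1$. The designer maximizes aggregate effort over monotone allocation rules that award at most a given mass of prizes. For noise with a uniformly continuous density, optimal effort is non-increasing in the scale of the noise for every population if and only if the noise is self-decomposable. When the number of prizes is unrestricted, the worst-case factor by which dilating the noise raises optimal effort is exactly the $p$-th root of a functional covering number. For smooth, positive, strictly log-concave densities, this factor is at most $2^{1/p}$ with unrestricted prizes and at most $p^{1/p}$ in the limit of scarce prizes. Both constants are sharp, already with two types. For these densities, a bound depending only on $p$ holds for every number of prizes.
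\end{abstract}

\maketitle

\section{Introduction}

Contests reward measured performance, and the organizer often controls how well it is measured. A funding agency can consult more referees, and a university can lengthen its entrance exam.

More precision need not elicit more effort. Morgan, Tumlinson and V\'ardy \cite{MTV22} show that, when prizes go to the best performers, a very accurate ranking drives contestants out and lowers output. Valvassori Bolg\`e \cite{VB26} shows that this effect disappears once the allocation rule is chosen optimally. With identical agents and log-concave noise, the designer offsets excess precision by a lottery above a threshold, and optimal effort is non-increasing in the scale of the noise. This suggests that one should measure as precisely as possible, and then randomize as needed.

That conclusion rests on tuning the lottery to a single type of agent. We therefore ask: \textit{when agents differ, can a noisier measure do better than every allocation rule based on a more precise one?}

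It can. We study agents with finitely many types and power costs of common exponent $p>1$, and noise with a uniformly continuous density. The designer may withhold prizes. We show that precision is harmless for every population exactly when the noise is \textit{self-decomposable}, that is, when every dilation of it can be obtained by adding an independent shock. Normal and logistic noise have this property, but log-concavity does not imply it. Among the densities proportional to $e^{-|u|^\beta}$ with $\beta>1$, only the normal has it.

The characterization follows from a formula for the size of the effect. Let $N_\rho$ be the least total weight of translates of the noise density needed to cover its dilation by $\rho>1$. If the number of prizes is unrestricted, then the supremum, over populations and initial noise levels, of the factor by which this dilation raises optimal effort equals $N_\rho^{1/p}$. With a limited number of prizes it is at least as large.

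Although log-concavity does not rule out a gain from noise, it limits its size. For the log-concave densities considered in \cite{VB26}, the gain is at most $2^{1/p}$ when prizes are abundant, and at most $p^{1/p}$ in the limit as they become scarce. Both bounds are approached with two types, through different mechanisms. With quadratic costs both equal $\sqrt2$. For intermediate numbers of prizes we prove a bound that depends only on $p$, but we do not find the best constant. Without log-concavity, no bound holds uniformly over densities.

None of the proofs solves for the optimal rule. Lower bounds come from turning a dual solution of the covering problem into a population of contestants. Upper bounds come from explicit rules for the precise measure. Agents choose global best responses throughout.

Section \ref{sec:covering} presents the results on covering numbers. Section \ref{sec:contests} sets up the contest and gives the characterization, Section \ref{sec:logconcave} treats log-concave noise, and Section \ref{sec:conclusion} lists open questions. Proofs are in the Appendix.

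\subsection*{Related Literature}
This paper belongs to the literature on large contests \cite{OS16,OS20,MTV22,AC24} and to that on the comparison of performance measures.

The closest paper is \cite{VB26}. We take from it the design problem, the representation of a rule as a random cutoff, and the slope bound \eqref{eq:slope}. Its Corollary 1 is the monotonicity result for identical agents. It studies the strategic effort of heterogeneous agents only without noise. Letina, Liu and Netzer \cite{LLN23} show that deliberate randomization is optimal in contests with finitely many agents, and Drugov, Ryvkin and Zhang \cite{DRZ24} design standards and prizes for identical agents under noise. Drugov and Ryvkin \cite{DR20} show that the dispersive order ranks effort in symmetric tournaments. Dilations are always ranked in that order, so our results show that it does not rank optimal contests among heterogeneous agents. Si and Zhou \cite{SZ26} study a drawback of precision in the different setting of noisy signaling.

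For location experiments, Blackwell's order \cite{Bla53} amounts to adding independent noise. Its failure to rank all dilations, and its link with self-decomposability, are classical; see \cite{Sto61,Leh88}. The uniform distribution is the standard example, and it inspired our example for abundant prizes. Lehmann \cite{Leh88} introduced a weaker order for monotone decision problems, under which scaling down log-concave noise is always an improvement. Orders weaker than Blackwell's also suffice in moral hazard problems with one agent \cite{Kim95,Xia25}. The sufficiency of self-decomposability below is the usual garbling argument. What is new is its necessity, even though rules are monotone, types are ordered and the objective is fixed, together with the size of the loss when it fails.

Functional covering numbers and their duality theory are due to Artstein-Avidan and Slomka \cite{AS21}. For even densities, the bound $N_\rho\le1+1/\rho$ of Theorem \ref{thm:cover} can be deduced from their volume estimate \cite[Theorem 1.6]{AS21}. Our argument is one-dimensional, needs no symmetry, and controls the support of the covering measure.

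\section{Covering Numbers}\label{sec:covering}

Let $\varphi$ be a probability density on $\R$ with distribution function $\Phi$. For $s>0$, write $\varphi_s(u)=\varphi(u/s)/s$ and $\Phi_s(u)=\Phi(u/s)$. All measures are non-negative, and $\varphi*\eta(u)=\int\varphi(u-t)\,d\eta(t)$. We use two assumptions, the second of which implies the first.

\begin{assumption}\label{ass:cont}
$\varphi$ is uniformly continuous. In particular, it vanishes at $\pm\infty$.
\end{assumption}

\begin{assumption}\label{ass:lc}
$\varphi$ is strictly positive, continuously differentiable and strictly log-concave.
\end{assumption}

\begin{definition}[\cite{AS21}]
For $\rho>1$, the covering number of $\varphi_\rho$ by $\varphi$ is
\[
N_\rho:=\inf\{\eta(\R)\ :\ \varphi*\eta\ge\varphi_\rho \text{ on }\R\}.
\]
\end{definition}

Integrating the constraint gives $N_\rho\in[1,\infty]$. A random variable $\epsilon$ is \textit{self-decomposable} if, for every $\rho>1$, $\rho\epsilon$ has the law of $\epsilon+\xi$ for some $\xi$ independent of $\epsilon$. The next lemma contains a finitely supported form of the duality in \cite[Theorem 1.2]{AS21}.

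\begin{lemma}\label{lem:dual}
Let Assumption \ref{ass:cont} hold.
\begin{itemize}
\item[(i)] If $N_\rho<\infty$, the infimum is attained. The law with density $\varphi$ is self-decomposable if and only if $N_\rho=1$ for every $\rho>1$.
\item[(ii)] If $0<K<N_\rho$, there are finitely many points $u_i$ with $\varphi_\rho(u_i)>0$, and weights $w_i>0$, such that
\[
\sum_i w_i\varphi_\rho(u_i)>K\sup_{t\in\R}\sum_i w_i\varphi(u_i-t).
\]
\end{itemize}
\end{lemma}

For log-concave densities there is an explicit cover.

\begin{theorem}\label{thm:cover}
Let Assumption \ref{ass:lc} hold, with the mode of $\varphi$ at $0$. Let $\psi\ge0$ be bounded, integrable and quasi-concave. Then there is a measure $\eta$, concentrated on the closure of $\{\psi>0\}$, such that
\[
\varphi*\eta\ge\psi\qquad\text{and}\qquad\eta(\R)=\int\psi+\frac{\sup\psi}{\varphi(0)}.
\]
Consequently, $N_\rho\le1+1/\rho$ for every density satisfying Assumption \ref{ass:lc}.
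\end{theorem}

\section{Large Contests with Heterogeneous Agents}\label{sec:contests}

Fix $p>1$ and write $\gamma=1/p$. A \textit{population} consists of finitely many types $i$, with masses $m_i>0$ summing to one and abilities $a_i\in\R$. An agent of type $i$ who exerts effort $e^x$, where $x\in[-\infty,\infty)$, pays the cost
\[
e^{p(x-a_i)}=\theta_ie^{px},\qquad\theta_i:=e^{-pa_i}.
\]
His performance is $y=x+\sigma\epsilon$, where $\sigma>0$ and $-\epsilon$ has density $\varphi$. The designer observes performance only. She has a mass $k\in(0,1]$ of prizes, each worth one, and need not award them all. When $k=1$ the number of prizes is unrestricted, as with a certificate.

\subsubsection*{Allocation Rules}
An allocation rule awards a prize to performance $y$ with probability $g(y)$, where $g:\R\to[0,1]$ is non-decreasing. Subtracting $g(-\infty)$ saves prizes without changing incentives, and the values of $g$ at its jumps are irrelevant. We thus write $g(y)=\nu((-\infty,y])$ and identify a rule with a measure $\nu$ on $\R$ of mass at most one. Its contest success function (CSF) is
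\[
P=\Phi_\sigma*\nu,\qquad\text{with}\quad P'=\varphi_\sigma*\nu\quad\text{and}\quad P(-\infty)=0.
\]

\subsubsection*{Equilibrium}
Type $i$ maximizes $P(x)-\theta_ie^{px}$. His best responses form a non-empty compact subset of $[-\infty,\infty)$. A best response $x$ with cost $c$ satisfies
\begin{equation}\label{eq:br}
c\le P(x)\le1,\qquad\text{and}\qquad pc=P'(x)\ \text{ if }x>-\infty.
\end{equation}

\begin{definition}
An equilibrium consists of a rule and, for each type, a distribution $\mu_i$ over his best responses, such that $\sum_im_i\int P\,d\mu_i\le k$. Optimal effort $O(\sigma,k)$ is the supremum of $\sum_im_i\int e^x\,d\mu_i$ over all equilibria. For $\rho>1$, the gain from noise is
\[
\Gamma(\rho,k):=\sup\frac{O(\rho\sigma,k)}{O(\sigma,k)},
\]
where the supremum is over all populations and all $\sigma>0$.
\end{definition}

\subsection{The Gain from Noise}
The main result identifies the gain from noise with a covering number.

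\begin{theorem}\label{thm:gain}
Let Assumption \ref{ass:cont} hold. For every $\rho>1$ and $k\in(0,1]$,
\[
\Gamma(\rho,k)\ge N_\rho^{1/p}.
\]
Equality holds if $k=1$, and it holds for every $k$ if $N_\rho=1$.
\end{theorem}

A rule spreads at most one unit of probability over cutoffs, and each cutoff motivates the agents whose performance may fall near it. Under the noisier measure a cutoff reaches a wider range of abilities. To give all of them the same marginal incentive under the precise measure, the designer would need $N_\rho$ units of probability. Since she has only one, she must divide incentives by $N_\rho$, which divides effort by $N_\rho^{1/p}$.

Self-decomposability is preserved by a change of sign. Theorem \ref{thm:gain} and Lemma \ref{lem:dual}(i) therefore answer our question.

\begin{theorem}\label{thm:char}
Let Assumption \ref{ass:cont} hold, and fix any $p>1$ and $k\in(0,1]$. Then $O(\sigma,k)$ is non-increasing in $\sigma\in(0,\infty)$ for every population if and only if $\epsilon$ is self-decomposable.
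\end{theorem}

The reversals built in the proof involve a large $\sigma$ and widely dispersed abilities. They do not depend on the option to withhold prizes. In the construction for $k=1$, the noisier contest uses one deterministic cutoff, and so awards some mass $k_0\in(0,1)$ of prizes to the best performers. It beats every rule based on the precise measure, however many prizes that rule awards. Hence self-decomposability remains necessary when all prizes must be awarded, if monotonicity is required for every $k$.

\subsection{Examples}
The normal, logistic, Laplace and Gumbel laws are self-decomposable \cite[Chapter V]{SvH04}, so precision never hurts under them. For counterexamples we use two known facts. Self-decomposable laws are infinitely divisible \cite[Section 15]{Sat99}. An infinitely divisible law for which $-\log\Pr(|\epsilon|>u)/(u\log u)\to\infty$ as $u\to\infty$ is normal or degenerate \cite[Section IV.9]{SvH04}. Theorem \ref{thm:char} then gives the following.

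\begin{corollary}
Let $\varphi(u)\propto e^{-|u|^\beta}$ with $\beta>1$, so that Assumption \ref{ass:lc} holds. Then $O(\cdot,k)$ is non-increasing for every population if and only if $\beta=2$.
\end{corollary}

With no restriction on the shape of the density, the gain can be arbitrarily large.

\begin{proposition}\label{prop:unbounded}
For every $\rho>1$ and every integer $n\ge1$, there is a smooth, compactly supported density such that $\Gamma(\rho,k)\ge(n/\rho)^{1/p}$ for all $k\in(0,1]$.
\end{proposition}

\section{Large Contests with Log-Concave Noise}\label{sec:logconcave}

Under Assumption \ref{ass:lc}, a population with one type never gains from noise \cite[Corollary 1]{VB26}. In each of the two polar cases below, a second type is enough to approach the largest possible gain.

\subsection{Abundant Prizes}

\begin{theorem}\label{thm:abundant}
Under Assumption \ref{ass:lc}, for every $\rho>1$,
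\[
\Gamma(\rho,1)\le(1+1/\rho)^{1/p}<2^{1/p}.
\]
Conversely, for every $\rho>1$ and $K<(\lceil\rho\rceil/\rho)^{1/p}$, there are a density satisfying Assumption \ref{ass:lc}, a population with $\lceil\rho\rceil$ types and a $\sigma>0$ such that $O(\rho\sigma,1)>K\,O(\sigma,1)$. Letting $\rho\downarrow1$ shows that $2^{1/p}$ is the best constant, even with two types.
\end{theorem}

In the extremal example the noise is nearly uniform, and the two abilities differ by slightly more than its width. Each type needs his own cutoff, so the designer must split the probability of winning between two steps. With slightly wider noise, one cutoff of full height serves both.

\subsection{Scarce Prizes}

\begin{theorem}\label{thm:scarce}
Under Assumption \ref{ass:lc}, for every population, $\sigma>0$ and $\rho>1$,
\[
\limsup_{k\downarrow0}\frac{O(\rho\sigma,k)}{O(\sigma,k)}\le p^{1/p}.
\]
Conversely, for every $\rho>1$ and $K<p^{1/p}$, there are a density satisfying Assumption \ref{ass:lc} and a population with two types such that $O(\rho,k)>K\,O(1,k)$ for all sufficiently small $k$.
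\end{theorem}

Here the gain comes from rents. To leave no rent to a large group of weak agents, the designer sets a cutoff that they rarely pass. Under the precise measure, a few strong agents pass it so much more often that they absorb the prizes. In the extremal example the designer can then do little better than make the probability of winning proportional to effort. Under that rule, agents spend only a share $1/p$ of their expected prize on effort. Under the noisier measure the strong agents' advantage is smaller, and almost all rents can be removed.

\subsection{Any Number of Prizes}
In general, the bound $g\le1$ and the number of prizes both matter. Combining the proportional rule with the cover of Theorem \ref{thm:cover} gives a bound that is uniform in the density, in $\rho$ and in $k$.

\begin{theorem}\label{thm:uniform}
Let $D\ge2$ satisfy $D^p>2D+5$. Under Assumption \ref{ass:lc}, $\Gamma(\rho,k)\le6D^2$ for every $\rho>1$ and $k\in(0,1]$.
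\end{theorem}

\section{Conclusion}\label{sec:conclusion}

In the model studied here, lotteries can replace measurement error for every population exactly when the error is self-decomposable. Two questions remain open. The constant in Theorem \ref{thm:uniform} has not been optimized, and we do not know the best constant for a fixed $k<1$. Moreover, our lower bounds use populations tailored to the noise. It would be useful to know which restrictions on the distribution of abilities restore monotonicity for all log-concave noise.

\appendix
\section{Proofs}

We use the following standard facts. If $f$ is positive, integrable and log-concave, then $f(z)/\int_{-\infty}^zf$ is non-increasing and $f(z)/\int_z^\infty f$ is non-decreasing. Under Assumption \ref{ass:lc}, the function $h:=\varphi/\Phi$ is strictly decreasing, tends to $0$ at $+\infty$, and satisfies $\varphi'/\varphi\le h$. Since $h=(\log\Phi)'$,
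\begin{equation}\label{eq:moment}
\int e^{-sz}\Phi(z)\,dz<\infty\qquad\text{whenever }0<s<\sup h.
\end{equation}

\subsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
The set $\mathcal M_K$ of measures of mass at most $K$ is convex and weak$^*$ compact in the dual of $C_0(\R)$. For each $u$, the map $\eta\mapsto\varphi*\eta(u)$ is continuous on it.

(i) For $K>N_\rho$, the covering measures in $\mathcal M_K$ form non-empty, nested, compact sets. Any element of their intersection attains the infimum. A covering measure of mass one satisfies $\varphi*\eta=\varphi_\rho$, because both sides are continuous and integrate to one. Hence $N_\rho=1$ if and only if $\varphi_\rho=\varphi*\eta$ for some probability measure $\eta$.

(ii) If $K<N_\rho$, the open sets $\{\eta:\varphi*\eta(u)<\varphi_\rho(u)\}$, indexed by the points $u$ with $\varphi_\rho(u)>0$, cover $\mathcal M_K$. Take a finite subcover, indexed by $u_1,\dots,u_n$. The vector $(\varphi_\rho(u_i))_i$ lies outside the closed convex set $\{(\varphi*\eta(u_i))_i:\eta\in\mathcal M_K\}-\R^n_+$. Any vector $w$ that strictly separates them is non-negative. Evaluate it at $\eta=K\delta_t$, and discard the points with $w_i=0$.
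\end{proof}

\subsection{Proof of Theorem \ref{thm:cover}}
\begin{proof}
For an interval $[a,b]$, define
\[
\eta_{a,b}:=\I_{[a,b]}(t)\,dt+\frac{1-\Phi(0)}{\varphi(0)}\,\delta_a+\frac{\Phi(0)}{\varphi(0)}\,\delta_b .
\]
Its mass is $b-a+1/\varphi(0)$. For $u\in[a,b]$,
\[
\varphi*\eta_{a,b}(u)=1+\Big[\tfrac{1-\Phi(0)}{\varphi(0)}\varphi(u-a)-\big(1-\Phi(u-a)\big)\Big]+\Big[\tfrac{\Phi(0)}{\varphi(0)}\varphi(u-b)-\Phi(u-b)\Big].
\]
Both brackets are non-negative, because $u-b\le0\le u-a$, $(1-\Phi)/\varphi$ is non-increasing and $\Phi/\varphi$ is non-decreasing. Thus $\varphi*\eta_{a,b}\ge\I_{[a,b]}$.

For $0<s<\sup\psi$, the closure of $\{\psi>s\}$ is a bounded interval $[a(s),b(s)]$. The measure $\eta=\int_0^{\sup\psi}\eta_{a(s),b(s)}\,ds$ has the stated properties. For the last claim take $\psi=\varphi_\rho$, and note that translating $\varphi$ does not change $N_\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gain}}
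It is convenient to let agents respond to $R=\Phi_\sigma*\eta$ for any finite measure $\eta$, even if $R$ exceeds one. We still call $R$ the CSF of $\eta$. For a profile $(\mu_i)$ of best responses to $R$, write
\[
E=\sum_im_i\int e^x\,d\mu_i,\qquad B=\sum_im_i\int R\,d\mu_i .
\]

\begin{lemma}[Scaling]\label{lem:scale}
If $\eta(\R)\le M$ and $E>0$, then $O(\sigma,k)\ge E\min\{1/M,\,k/B\}^\gamma$.
\end{lemma}
\begin{proof}
Note that $B>0$, since $R$ is at least the cost at a best response. Let $\alpha=\min\{1/M,k/B\}$. The function $x\mapsto\alpha R(x-\gamma\log\alpha)$ is the CSF of a measure of mass at most one. Under it, each type's payoff at $x+\gamma\log\alpha$ is $\alpha$ times his payoff at $x$ under $R$. The shifted profile therefore consists of best responses. It has aggregate effort $\alpha^\gamma E$ and uses $\alpha B\le k$ prizes.
\end{proof}

A sufficiently low cutoff induces positive effort, so $O(\sigma,k)>0$. By \eqref{eq:br}, type $i$ chooses $x\le a_i$ under every rule, so $O(\sigma,k)<\infty$.

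\begin{lemma}[Test populations]\label{lem:test}
Let Assumption \ref{ass:cont} hold. Take points $u_1,\dots,u_n$ with $\varphi_\rho(u_i)>0$ and weights $w_i>0$, and set
\[
A=\sum_iw_i\varphi_\rho(u_i),\qquad A'=\sup_t\sum_iw_i\varphi(u_i-t).
\]
If $K<(A/A')^\gamma$, there are a $\sigma>0$ and a population with $n$ types such that $O(\rho\sigma,1)>K\,O(\sigma,1)$. For each $k<1$, the same holds with $n+1$ types and $k$ prizes.
\end{lemma}
\begin{proof}
Given $\sigma$, let $a_i=\sigma u_i$, and let $m_i$ be proportional to $w_i\varphi_\rho(u_i)^{1-\gamma}e^{-a_i}$. When $k=1$ we may assume that each type plays his largest best response $x_i$. Let $c_i$ be its cost, and put $v_i=p\sigma c_i$. Since $e^{x_i}=e^{a_i}c_i^\gamma$, aggregate effort equals
\begin{equation}\label{eq:norm}
\sum_iw_i\varphi_\rho(u_i)^{1-\gamma}v_i^\gamma
\end{equation}
times a factor that is the same for all rules and both noise levels. All limits below are taken as $\sigma\to\infty$.

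\emph{The precise measure.} Take any rule $\nu$ at noise level $\sigma$. If $c_i<\sigma^{-2}$, then $v_i<p/\sigma$. Otherwise $\sigma^{-2}\le c_i\le1$, so $|x_i/\sigma-u_i|\le2\gamma(\log\sigma)/\sigma$. By \eqref{eq:br} and uniform continuity, in that case
\[
v_i=\int\varphi\Big(\frac{x_i-t}{\sigma}\Big)d\nu(t)\le\int\varphi\Big(u_i-\frac t\sigma\Big)d\nu(t)+o(1),
\]
uniformly in $\nu$. Hence $\sum_iw_iv_i\le A'+o(1)$. By H\"older's inequality, \eqref{eq:norm} is at most $A^{1-\gamma}(A'+o(1))^\gamma$ for every rule.

\emph{The noisy measure.} At noise level $\rho\sigma$ take $\nu=\delta_0$, so that $P(x)=\Phi_\rho(x/\sigma)$. We have $x_i\le a_i$, and comparing $x_i$ with the choice $a_i-\sqrt\sigma$ gives
\[
\Phi_\rho(x_i/\sigma)\ge\Phi_\rho(u_i-\sigma^{-1/2})-e^{-p\sqrt\sigma}.
\]
Since $\Phi_\rho$ is strictly increasing near $u_i$, it follows that $x_i/\sigma\to u_i$. By \eqref{eq:br}, $v_i=\varphi_\rho(x_i/\sigma)\to\varphi_\rho(u_i)$, so \eqref{eq:norm} tends to $A$. This proves the claim for $k=1$.

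\emph{Fewer prizes.} Fix a $\sigma$ at which the effort induced by $\delta_0$ at noise level $\rho\sigma$ exceeds $K\,O(\sigma,1)$. Multiply all masses by $k/2$, and give the remaining mass to a new type with ability $a_0$. His effort is at most $e^{a_0}$ under every rule, and under $\delta_0$ he wins with probability at most $\Phi_\rho(a_0/\sigma)$. Both bounds vanish as $a_0\to-\infty$. For $a_0$ low enough, $\delta_0$ uses fewer than $k$ prizes and the strict inequality persists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
The lower bound follows from Lemmas \ref{lem:dual}(ii) and \ref{lem:test}.

For the upper bound, suppose that $N_\rho<\infty$. Dilating an optimal cover by $\sigma$ gives a measure $\eta$ of mass $N_\rho$ with $\varphi_\sigma*\eta\ge\varphi_{\rho\sigma}$. Let $\nu$ be a rule at noise level $\rho\sigma$, with CSF $P$, and put $R=\Phi_\sigma*\eta*\nu$. Then $R'\ge P'$. If $x$ is a type's largest best response to $P$, he weakly prefers $x$ to all lower choices under $R$ as well. So he has a best response to $R$ that is at least $x$. Lemma \ref{lem:scale}, with $M=N_\rho$ and $B\le N_\rho$, gives $O(\sigma,1)\ge N_\rho^{-\gamma}O(\rho\sigma,1)$.

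If $N_\rho=1$, then $\eta*\nu$ is a rule and $R=P$. Every equilibrium at noise level $\rho\sigma$ is then reproduced at noise level $\sigma$, for every $k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:unbounded}}
\begin{proof}
Choose $z_1,\dots,z_n$ so that the $n^2$ numbers $\rho z_i-z_j$ are distinct. Since $\rho>1$, this only excludes finitely many hyperplanes. Let $b$ be a smooth density supported in $[-\delta,\delta]$ and maximal at $0$, and put $\varphi(u)=n^{-1}\sum_jb(u-z_j)$. Apply Lemma \ref{lem:test} with $u_i=\rho z_i$ and $w_i=1$. Then $A\ge b(0)/\rho$. For small $\delta$ and each $t$, at most one of the terms $b(\rho z_i-z_j-t)$ is non-zero, so $A'\le b(0)/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:abundant}}
\begin{proof}
The upper bound follows from Theorems \ref{thm:cover} and \ref{thm:gain}. For the converse, let $n=\lceil\rho\rceil$. Since $n-1<\rho$, for some $\delta>0$ there are $n$ points $u_i\in(-\rho,\rho)$ at mutual distance at least $2+2\delta$. Take $w_i=1$ and $\varphi(u)\propto e^{-|u|^\beta}$. For each $t$, at most one point satisfies $|u_i-t|<1+\delta$. Hence
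\[
\frac A{A'}\ge\frac{\rho^{-1}\sum_ie^{-|u_i/\rho|^\beta}}{1+ne^{-(1+\delta)^\beta}}\longrightarrow\frac n\rho\qquad\text{as }\beta\to\infty,
\]
and Lemma \ref{lem:test} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scarce}}
\begin{proof}[Proof of the upper bound]
Replacing $\varphi$ by $\varphi_\sigma$, we may assume that $\sigma=1$. For $0<s\le1$, the reward $e^{sx}$ induces type $i$ to exert the unique optimal effort $e_i(s)=(s/(p\theta_i))^{1/(p-s)}$. Define
\[
\Pi(s):=\frac{\sum_im_ie_i(s)}{\big(\sum_im_ie_i(s)^s\big)^\gamma},\qquad r:=\min\{1,\sup h\}.
\]
The bound follows from the next three steps.

\setcounter{step}{0}
\begin{step}
$\liminf_{k\downarrow0}k^{-\gamma}O(1,k)\ge\Pi(r)$.
\end{step}
Let $0<s<r$ and $I=\int e^{-sz}\Phi(z)\,dz$, which is finite by \eqref{eq:moment}. The finite measure $I^{-1}e^{st}\I_{\{t\le T\}}dt$ has a CSF $R_T(x)$ that increases to $e^{sx}$ as $T\to\infty$. Best responses of type $i$ to $R_T$ therefore form a maximizing sequence for $e^{sx}-\theta_ie^{px}$, and so they converge to $\log e_i(s)$. Since $R_T(x)\le e^{sx}$, we get $\liminf_TE/B^\gamma\ge\Pi(s)$. For fixed $T$ and small $k$, Lemma \ref{lem:scale} gives $O(1,k)\ge k^\gamma E/B^\gamma$. Let $T\to\infty$, and then let $s\uparrow r$.

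\begin{step}
If $r=1$, then $O(\rho,k)\le p^\gamma\Pi(1)k^\gamma$.
\end{step}
By \eqref{eq:br}, total cost is at most $k$ in any equilibrium. H\"older's inequality bounds aggregate effort by $k^\gamma\big(\sum_im_i\theta_i^{-1/(p-1)}\big)^{1-\gamma}$, which equals $p^\gamma\Pi(1)k^\gamma$.

\begin{step}
If $r<1$, then $O(\rho,k)\le\Pi(r)k^\gamma$.
\end{step}
Here $\varphi'/\varphi\le h\le r$, so $e^{-rx}\varphi_\rho(x)$ is non-increasing. The same is then true of $e^{-rx}P'(x)$, for the CSF $P$ of any non-zero rule at noise level $\rho$. Thus $P(x)=Q(e^{rx})$, where $Q$ is concave, $Q'>0$ and $Q(0)=0$.

Type $i$ maximizes the strictly concave function $Q(z)-\theta_iz^{p/r}$. Its maximizer $z_i$ is positive and non-increasing in $\theta_i$. Put $e_i=e_i(r)$ and $\xi_i=Q'(z_i)^{1/(p-r)}$. By the first-order condition his effort is $e_i\xi_i$, and he wins with probability $Q(z_i)\ge z_iQ'(z_i)=e_i^r\xi_i^p$.

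Let $W=\sum_im_ie_i^r$ and $\omega_i=m_ie_i^r/W$. As $\theta_i$ rises, $e_i^{1-r}$ falls and $\xi_i$ weakly rises. Chebyshev's sum inequality and Jensen's inequality give
\[
\sum_im_ie_i\xi_i=W\sum_i\omega_ie_i^{1-r}\xi_i\le\Big(\sum_im_ie_i\Big)\Big(\sum_i\omega_i\xi_i^p\Big)^\gamma\le\Big(\sum_im_ie_i\Big)\Big(\frac kW\Big)^\gamma=\Pi(r)k^\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of sharpness]
Fix $r>1$ and $\delta\in(0,1)$ with $\tau:=(r+\delta)/\rho<1$. Let $H$ be the standard normal distribution function. For $L\ge1$, take
\[
\varphi(z)\propto e^{rz}H(z)H(L-z),
\]
which satisfies Assumption \ref{ass:lc}. All constants below are independent of $L$.

\setcounter{step}{0}
\begin{step}
Two properties of the noise.
\end{step}
Let $h_0(z)=e^{rz}H(z)/\int_{-\infty}^ze^{rv}H(v)\,dv$. It tends to $\infty$ as $z\to-\infty$ and to $r$ as $z\to\infty$. Moreover, $H(L-z)h_0(z)\le h(z)\le h_0(z)$. Hence there are constants $z_-<0<z_+$ with
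\begin{equation}\label{eq:haz}
h(z_-)>\rho p,\qquad h\le r+\delta\ \text{ on }[z_+,\infty).
\end{equation}
For $z\le z_+$, integrating $\varphi$ over $[z+L-1,z+L]$ gives $\Phi(z+L)\ge e^{r(L-1)}H(-z_+)\varphi(z)$. With $C=e^r/H(-z_+)$, it follows that
\begin{equation}\label{eq:leak}
\varphi(z)\le(r+\delta)\Phi(z)+Ce^{-rL}\Phi(z+L)\qquad\text{for all }z.
\end{equation}
Define the population by
\[
\theta_1=1,\quad m_1=1-e^{-L},\qquad\theta_2=(\delta/C)e^{(r-p)L},\quad m_2=e^{-L}.
\]

\begin{step}
The precise measure.
\end{step}
Consider any equilibrium at noise level $1$. Let $x$ be a finite best response of type 1, with cost $c$, and let $q_2$ be the average winning probability of type 2. Type 2 could choose $x+L$, so $q_2\ge P(x+L)-(\delta/C)e^{rL}c$. Convolving \eqref{eq:leak} with the rule and using \eqref{eq:br}, we obtain
\[
(p-\delta)c\le(r+\delta)P(x)+Ce^{-rL}q_2.
\]
This also holds at $x=-\infty$. For large $L$ we have $Ce^{-rL}\le m_2$, so the total cost paid by type 1 is at most $k(r+\delta)/(p-\delta)$. The total cost paid by type 2 is at most $k$. By Jensen's inequality,
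\[
k^{-\gamma}O(1,k)\le\Big(\frac{r+\delta}{p-\delta}\Big)^\gamma+m_2^{1-\gamma}\theta_2^{-\gamma}=\Big(\frac{r+\delta}{p-\delta}\Big)^\gamma+\Big(\frac C\delta\Big)^\gamma e^{\gamma(1-r)L}.
\]

\begin{step}
The noisy measure.
\end{step}
By \eqref{eq:haz}, $\varphi_\rho/\Phi_\rho$ equals $p$ at some $z_0\in(\rho z_-,\rho z_+)$, and it is at most $\tau$ beyond $\rho z_+$. The function $R(x)=\Phi_\rho(z_0+x)/\Phi_\rho(z_0)$ is the CSF of a point mass at noise level $\rho$. By log-concavity, $R(x)\le e^{px}$, with equality at $0$. So $x=0$ is a best response of type 1, with effort $1$ and $R(0)=1$.

For $x\ge0$ we have $R(x)\le C_1e^{\tau x}$, where $C_1=e^{p\rho(z_+-z_-)}$. A best response $x_2$ of type 2 satisfies $\theta_2e^{px_2}\le R(x_2)$. Since $p-r<p-\tau$, this gives $x_2\le L+C_2$ for a constant $C_2\ge0$. Hence $m_2R(x_2)\le C_1e^{\tau C_2}e^{(\tau-1)L}\to0$ as $L\to\infty$. Thus $E\ge1-o(1)$ and $B\le1+o(1)$. By Lemma \ref{lem:scale}, $k^{-\gamma}O(\rho,k)\ge1-o(1)$ for all $k$ below a threshold that depends on $L$.

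To finish, choose $r$ and $\delta$ so that $((p-\delta)/(r+\delta))^\gamma>K$, and then take $L$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}
\begin{proof}
We may again take $\sigma=1$. Translating the noise only translates the rules, so we may also place the mode of $\varphi$ at $0$. Fix an equilibrium at noise level $\rho$ with rule $\nu$, CSF $P$ and aggregate effort $\bar O>0$. Then $0<P<1$ on $\R$. Put
\[
d=\log D,\qquad\lambda=\frac{\bar O}{3D^2k}.
\]
We will find a measure of mass at most $2$ whose best responses at noise level $1$ satisfy
\begin{equation}\label{eq:goal}
E\ge\lambda k\qquad\text{and}\qquad B\le2E/\lambda.
\end{equation}
Lemma \ref{lem:scale} then gives $O(1,k)\ge E^{1-\gamma}(\lambda k/2)^\gamma\ge\lambda k/2=\bar O/(6D^2)$, which proves the theorem.

\setcounter{step}{0}
\begin{step}
A reference cutoff.
\end{step}
Let $\kappa=\varphi\circ\Phi^{-1}$, with $\kappa(0)=0$. Since $\kappa'=(\varphi'/\varphi)\circ\Phi^{-1}$, the function $\kappa$ is concave and increases on $[0,\Phi(0)]$, and $\kappa(q)/q$ decreases. As in \cite{VB26}, Jensen's inequality gives
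\begin{equation}\label{eq:slope}
P'(x)=\frac1\rho\int\kappa\big(\Phi_\rho(x-t)\big)\,d\nu(t)\le\frac{\kappa(P(x))}\rho.
\end{equation}
In particular, $\Phi^{-1}\circ P$ has slope at most one.

If $\sup h>1$, let $z_1$ solve $h(z_1)=1$, and put $x_1=\log(\lambda\Phi(z_1))$. Log-concavity of $\Phi$ then gives
\begin{equation}\label{eq:tangent}
\Phi(x-x_1+z_1)\le e^x/\lambda\qquad\text{for all }x.
\end{equation}
If $\sup h\le1$, put $z_1=x_1=-\infty$. In that case \eqref{eq:slope} gives $P'\le P/\rho$, so $e^{-x}P(x)\to\infty$ as $x\to-\infty$. In both cases there is a smallest real number $x_0\ge x_1$ with $P(x_0)\le e^{x_0}/\lambda$, and equality holds if $x_0>x_1$. Hence $\Phi(z_1)\le e^{x_0}/\lambda<1$. Define $t_0$ and $S$ by
\[
S(x)=\Phi(x-t_0),\qquad S(x_0)=e^{x_0}/\lambda.
\]
Then $x_0-t_0\ge z_1$, so $S'\le S$ on $[x_0,\infty)$. Together with the slope bound, this yields
\begin{equation}\label{eq:right}
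P(x)\le S(x)\le e^x/\lambda\quad\text{and}\quad S(x+d)\le DS(x)\qquad\text{for }x\ge x_0.
\end{equation}
For $x\le x_0$ there are two cases. If $x_0=x_1$, then $S(x)\le e^x/\lambda$ by \eqref{eq:tangent}. If $x_0>x_1$, then $S(x_0)=P(x_0)$, and $S(x)\le P(x)$ by the slope bound. Therefore
\begin{equation}\label{eq:S}
S(x)\le P(x)+e^x/\lambda\qquad\text{for all }x.
\end{equation}

\begin{step}
Two groups of agents.
\end{step}
Classify agents by their choice $x$ in the given equilibrium. Those with $e^x\le D^2\lambda P(x)$ supply effort at most $D^2\lambda k=\bar O/3$. They include every agent with $x_1\le x-2d<x_0$, since for him $\lambda P(x)\ge\lambda P(x-2d)\ge e^x/D^2$.

Call each remaining agent \emph{low} if $x-2d<x_1$, and \emph{high} if $x-2d\ge x_0$. One of these two groups supplies effort at least $\bar O/3=D^2\lambda k$. To obtain $E\ge\lambda k$, it suffices to make every member of that group choose at least $x-2d$.

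\begin{step}
The low group supplies at least $\bar O/3$.
\end{step}
Then $z_1$ is finite. The function $\psi(z)=e^{-z}\varphi(z)$ is log-concave, and $I:=\int\psi=\int e^{-z}\Phi(z)\,dz$ is finite by \eqref{eq:moment}. Write $\Psi(z)=\int_{-\infty}^z\psi$, and note that $I\ge\Psi(z_1)\ge e^{-z_1}\Phi(z_1)=\psi(z_1)$. Let $T=x_1-z_1$, so that $e^T=\lambda\psi(z_1)$, and take the measure
\[
\delta_T+(\lambda I)^{-1}e^t\,\I_{\{t\le T\}}\,dt.
\]
Its mass is $1+\psi(z_1)/I\le2$. By \eqref{eq:tangent} and the definition of $I$, its CSF satisfies $R(x')\le2e^{x'}/\lambda$ for all $x'$. Hence $B\le2E/\lambda$.

For $x'\le x_1$, put $z=x'-T\le z_1$. Then
\[
\lambda e^{-x'}R'(x')=\frac{\psi(z)}{\psi(z_1)}+1-\frac{\Psi(z)}I\ge1,
\]
because $\Psi(z)/I\le\Psi(z)/\Psi(z_1)\le\psi(z)/\psi(z_1)$. A low agent with cost parameter $\theta$ has $\theta e^{px}\le P(x)<e^x/(D^2\lambda)$. Since $D\ge2$, for every real $x'\le x-2d$ we get
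\[
p\theta e^{px'}\le pD^{-2p}e^{x'}/\lambda<e^{x'}/\lambda\le R'(x').
\]
His payoff under $R$ is thus strictly increasing up to $x-2d$. This proves \eqref{eq:goal}.

\begin{step}
The high group supplies at least $\bar O/3$.
\end{step}
Apply Theorem \ref{thm:cover} to each function $u\mapsto\varphi_\rho(u+d-t)\I_{\{u\ge t_0\}}$. The resulting covers depend measurably on $t$. Integrating them against $d\nu(t)$ gives a measure $\eta_0$ on $[t_0,\infty)$, of mass at most $2$, with $\varphi*\eta_0(u)\ge P'(u+d)$ for $u\ge t_0$.

If $x_0\le u\le t_0$, then $S(u)\le\Phi(0)$, and $P(u+d)\le DS(u)$ by \eqref{eq:right}. Hence
\[
P'(u+d)\le\kappa(P(u+d))\le D\kappa(S(u))=D\varphi(u-t_0).
\]
The middle inequality uses the monotonicity of $\kappa$ when $P(u+d)\le S(u)$, and that of $\kappa(q)/q$ otherwise.

Now take the measure $(\eta_0+D\delta_{t_0})/(2D+4)$. It has mass at most $1/2$ and is concentrated on $[t_0,\infty)$. Its CSF therefore satisfies
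\[
R\le S/2\ \text{ on }\R,\qquad R'(u)\ge\frac{P'(u+d)}{2D+4}\ \text{ for }u\ge x_0.
\]
A high agent weakly preferred $x$ to $x-d$ under $P$. Since $D^p>2D+5$,
\[
R(x-d)-R(x-2d)\ge\frac{P(x)-P(x-d)}{2D+4}\ge\frac{D^p-1}{2D+4}\,\theta e^{p(x-d)}>\theta e^{p(x-d)}.
\]
Under $R$ he thus strictly prefers $x-d$ to every choice up to $x-2d$. Hence $E\ge\lambda k$.

Finally, take any agent, with choice $x$ in the given equilibrium and best response $x'$ to $R$. The cost of $x'$ is at most $R(x')$, and $x'$ was available under $P$. Using \eqref{eq:S} and $2R\le S$,
\[
P(x)\ge P(x')-R(x')\ge R(x')-e^{x'}/\lambda.
\]
Summing over agents gives $B\le k+E/\lambda\le2E/\lambda$. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
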